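# A SHORT PROOF OF THE CONVERGENCE ORDER OF WEIGHTED-NEWTON METHODS WITH FROZEN DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Kumar showed that their $k$-step weighted-Newton scheme, with the integral divided difference, has local order $2k+2$ at a simple zero of a smooth map of $\mathbb{R}^m$. We derive this theorem from one operator identity, obtained by completing a square. No series is inverted or multiplied, and no result on the fourth order method is needed. The proof works in Banach spaces for a $C^1$ operator whose derivative is affine up to a quadratic remainder at the zero, and it gives one ball of convergence for all $k$. The same identity yields the error equation for four times differentiable operators, and also the local convergence theorem of Sharma and Kumar under their majorant conditions.

**Keywords:** nonlinear equations, weighted-Newton methods, frozen derivative, order of convergence, local convergence.

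**AMS Subject Classification:** 65H10, 65J15, 49M15, 41A25.

## 1. Introduction

Let $F$ map an open convex subset $\Omega$ of a Banach space $B_1$ into a Banach space $B_2$. We are concerned with the computation of a simple zero of $F$, that is, a point $x^*\in\Omega$ at which $F(x^*)=0$ and $F'(x^*)$ has a bounded inverse. The basic tool is the second order Newton step

$$y_n=x_n-F'(x_n)^{-1}F(x_n). \tag{1}$$

Since forming and factorizing $F'(x_n)$ is expensive, one tries to use the same derivative in several further steps. A plain repetition raises the order by one per step (see [8, 13]). Constructions that raise it by two were given by Khattri [6] and by Xiao and Yin [14], among others. In particular, Sharma and Arora [11] introduced the correction

$$w\longmapsto w-\big(3I-2F'(x_n)^{-1}[y_n,x_n;F]\big)F'(x_n)^{-1}F(w), \tag{2}$$

where $[\cdot,\cdot\,;F]$ is a first order divided difference. Applied once or twice to $y_n$, it gives methods of order four and six. The main theorem of Sharma and Kumar [12, Theorem 2.1] states that $k$ applications give local order $2k+2$ for sufficiently smooth maps of $\mathbb{R}^m$.

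The proof in [12] is the only one for this scheme and general $k$ that is known to us. It expands $F$, three of its derivatives, the inverse derivative, the Newton error and the divided difference, and multiplies the resulting series. It then starts an induction from the fourth order error equation, which is quoted from [11]. For other methods, the order has been obtained without high order expansions in [2, 7]. Convergence of frozen schemes under generalized Lipschitz conditions is studied in [1].

Here the series computation is replaced by the single identity (6), and the induction starts at the Newton step. The identity joins two classical ideas. One is the squaring of the residual in Schulz's iteration for an inverse [10]. The other is that $2[y_n,x_n;F]-F'(x_n)$ approximates $F'(x^*)$ to second order, which underlies Ostrowski's method (see [3, 4, 9]). The passage from an accurate frozen inverse to a gain in order is the usual argument for chord methods (see [5, 8]), and it also appears in [12, Eqs. (16)–(19)].

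The paper is arranged as follows. Section 2 states the method and the identity, and then treats the order of convergence and the local convergence. Section 3 contains two examples on the scope of the results.

## 2. The method and its convergence

Throughout, $F$ is continuously Fréchet differentiable on $\Omega$, $x^*$ is a simple zero, $\Gamma=F'(x^*)^{-1}$ and $e_n=x_n-x^*$. The open ball with center $x$ and radius $\rho$ is denoted by $U(x,\rho)$. For an integer $k\ge1$, the scheme of [12] is

$$\begin{aligned}
w_{n,0}&=x_n-F'(x_n)^{-1}F(x_n),\\
w_{n,i+1}&=w_{n,i}-\big(3I-2F'(x_n)^{-1}[w_{n,0},x_n;F]\big)F'(x_n)^{-1}F(w_{n,i}),\quad 0\le i<k,\\
x_{n+1}&=w_{n,k}.
\end{aligned}\tag{3}$$

The scheme commutes with translations, and it is unchanged when $F$ and its divided difference are multiplied on the left by $\Gamma$. In all proofs we therefore replace $F$ by $u\mapsto\Gamma F(x^*+u)$, so that

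$$x^*=0,\qquad F(0)=0,\qquad F'(0)=I.$$

To study one iteration, write $x=x_n$, $w_i=w_{n,i}$, $t=\|x\|$ and

$$J=F'(x),\qquad D=[w_0,x;F],\qquad H=(3I-2J^{-1}D)J^{-1}. \tag{4}$$

Then $w_{i+1}=w_i-HF(w_i)$. We shall use the Banach lemma: if $\|J-I\|\le a<1$, then $J$ is invertible and $\|J^{-1}\|\le 1/(1-a)$.

**Lemma 2.1.** *If $J$ is invertible and $w_0,w\in\Omega$, then*

$$w_0=J^{-1}\big(Jx-F(x)\big), \tag{5}$$

$$I-H=J^{-1}\big[(J-I)^2+(2D-J-I)\big]J^{-1}, \tag{6}$$

$$w-HF(w)=(I-H)w+H\big(w-F(w)\big). \tag{7}$$

**Proof.** Relations (5) and (7) are immediate. For (6), we have

$$J(I-H)J=J^2-3J+2D=(J-I)^2+(2D-J-I).\qquad\square$$

### 2.1. Order of convergence

In this subsection, as in [12, Section 2.1], the divided difference is

$$[y,x;F]=\int_0^1F'\big((1-\theta)x+\theta y\big)\,d\theta. \tag{8}$$

The only additional smoothness we need is that $F''(x^*)$ exists and

$$F'(x^*+u)=F'(x^*)+F''(x^*)u+O(\|u\|^2)\quad\text{as } u\to0. \tag{9}$$

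This holds if $F$ is three times differentiable, or if $F''$ is Lipschitz near $x^*$.

**Theorem 2.1.** *Assume (8) and (9). There are constants $C,\delta>0$, independent of $k$, such that for every $x_0\in U(x^*,\delta)$ the method (3) is well defined, remains in $U(x^*,\delta)$ and converges to $x^*$, with*

$$\|e_{n+1}\|\le C^{k+1}\|e_n\|^{2k+2},\qquad n=0,1,2,\dots \tag{10}$$

**Proof.** Put $L=F''(0)$. By (9) and integration,

$$F'(u)=I+Lu+O(\|u\|^2),\qquad F(u)=u+O(\|u\|^2). \tag{11}$$

Thus, for small $t$, we have $J-I=O(t)$ and $J^{-1}=O(1)$, and (5) gives $w_0=O(t^2)$. Averaging $F'$ over the segment from $x$ to $w_0$, we get

$$2D=2I+L(x+w_0)+O(t^2)=I+J+O(t^2).$$

Both terms in the bracket of (6) are therefore $O(t^2)$, so $I-H=O(t^2)$. By (7) and (11), $w-HF(w)=O(t^2\|w\|+\|w\|^2)$. Hence there are $C,\delta>0$, depending only on $F$, such that for $t<\delta$

$$\|w_0\|\le Ct^2,\qquad \|w-HF(w)\|\le Ct^2\|w\|\quad\text{whenever }\|w\|\le\|w_0\|. \tag{12}$$

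Decrease $\delta$ so that $U(0,\delta)\subseteq\Omega$ and $Ct^2\le t/2\le1$ for $t<\delta$. Then no correction increases the norm, so (12) applies to $w_0,w_1,\dots$ in turn and gives

$$\|w_i\|\le(Ct^2)^{i+1}\le t/2,\qquad 0\le i\le k. \tag{13}$$

For $i=k$ this is (10), together with $\|e_{n+1}\|\le\|e_n\|/2$. Induction on $n$ completes the proof. $\square$

**Remark 2.1.** Taking $B_1=B_2=\mathbb{R}^m$ and $F$ smooth gives [12, Theorem 2.1]. In [12] the invertibility of $F'(x^*)$ is assumed just before the theorem, and the closeness of $x_0$ to $x^*$ is implicit in the expansions. Closeness cannot be omitted, since for $F(x)=x^2-1$ the method is undefined at $x_0=0$.

The proof of the order is now complete. The leading term of the error, which is also computed in [12], can be read off from the same identity. Let $A_j=\frac1{j!}\Gamma F^{(j)}(x^*)$ and $q=A_2(e_n,e_n)$, and define the linear operators

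$$P=A_2(e_n,\cdot),\qquad S=A_2(q,\cdot),\qquad Q=A_3(e_n,e_n,\cdot),\qquad K=4P^2+2S-Q.$$

**Corollary 2.1.** *If, in Theorem 2.1, $F$ is four times differentiable near $x^*$, then for each fixed $k$*

$$e_{n+1}=K^{k-1}(K-S)\,q+O(\|e_n\|^{2k+3}). \tag{14}$$

**Proof.** Now $F'(u)=I+2A_2(u,\cdot)+3A_3(u,u,\cdot)+O(\|u\|^3)$ and $F(u)=u+A_2(u,u)+O(\|u\|^3)$. By (5) and (8), up to terms $O(t^3)$ we have

$$J=I+2P+3Q,\qquad w_0=q,\qquad D=I+P+S+Q.$$

Hence (6) gives $I-H=K+O(t^3)$. Since $w_i=O(t^2)$, relation (7) becomes

$$w_{i+1}=Kw_i-A_2(w_i,w_i)+O(t^3\|w_i\|).$$

For $i=0$ this is $w_1=(K-S)q+O(t^5)$. For $i\ge1$ it reduces, by (13), to $w_{i+1}=Kw_i+O(t^{2i+5})$. As $K=O(t^2)$, (14) follows by induction. $\square$

For a scalar equation $S=P^2$, and (14) takes the form given in [12, Eq. (20)]:

$$e_{n+1}=(6A_2^2-A_3)^{k-1}(5A_2^3-A_3A_2)\,e_n^{2k+2}+O(|e_n|^{2k+3}).$$

For $F(x)=x+x^2$ and $x^*=0$ the coefficient is $5\cdot6^{k-1}$, so the order $2k+2$ cannot be improved in general. For systems, the formal product $A_2^2e_n^2$ stands for both $P^2$ and $S$, and (14) keeps these two operators apart.

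### 2.2. Local convergence

Lemma 2.1 also proves the second theorem of [12], which provides a computable radius. Conditions (8) and (9) are not assumed here, and $[\cdot,\cdot\,;F]:\Omega\times\Omega\to\mathcal{L}(B_1,B_2)$ may be any divided difference.

Let $\omega_0,\omega,v_0,v$ be nonnegative nondecreasing functions with $\omega_0(0)=0$. Each is defined on an interval that starts at $0$ and contains the arguments used below. Put $r=\sup\{t\ge0:\omega_0(t)<1\}$. Following [12], define on $[0,r)$

$$g_0(t)=\frac{\int_0^1\omega(\theta t)\,d\theta}{1-\omega_0(t)},\qquad
\bar g(t)=1+\frac{2\big(\omega_0(t)+v_0((1+g_0(t))t)\big)}{1-\omega_0(t)},$$

$$\lambda(t)=1+\frac{\bar g(t)\int_0^1v(\theta g_0(t)t)\,d\theta}{1-\omega_0(t)},\qquad
\mu_i(t)=\lambda(t)^ig_0(t).$$

These functions are nondecreasing, and $g_0=\mu_0\le\mu_1\le\dots\le\mu_k$. The hypotheses (A) are:

- (a1) $\|\Gamma(F'(x)-F'(x^*))\|\le\omega_0(\|x-x^*\|)$ for $x\in\Omega$.
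- (a2) For $x,y\in\Omega\cap U(x^*,r)$,
$$\|\Gamma(F'(x)-F'(y))\|\le\omega(\|x-y\|),\qquad \|\Gamma(F'(x^*)-[x,y;F])\|\le v_0(\|x-x^*\|+\|y-x^*\|).$$
- (a3) $v(0)\ge1$.
- (a4) The number $r^*\in(0,r]$ satisfies $U(x^*,r^*)\subseteq\Omega$ and $\mu_k(t)<1$ for $0\le t<r^*$.

They follow from the hypotheses of [12, Theorem 2.2]. Conditions (a1) and (a2) are assumed there. Condition (a3) is the case $x=x^*$ of the assumption $\|\Gamma F'(x)\|\le v(\|x-x^*\|)$. The radius chosen there is the first point at which one of the continuous functions $\mu_0,\dots,\mu_k$, all vanishing at $0$, reaches $1$. Its ball is assumed to lie in $\Omega$, so (a4) holds.

**Theorem 2.2.** *Assume (A) and let $x_0\in U(x^*,r^*)$. Then the method (3) is well defined, remains in $U(x^*,r^*)$ and converges to $x^*$. For $t_n=\|e_n\|$ and $0\le i\le k$,*

$$\|w_{n,i}-x^*\|\le\lambda(t_n)^i\|w_{n,0}-x^*\|\le\mu_i(t_n)\,t_n\le t_n. \tag{15}$$

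*If $\int_0^1\omega_0(\theta R)\,d\theta<1$ for some $R>0$, then $x^*$ is the only zero of $F$ in $\Omega\cap\bar U(x^*,R)$.*

**Proof.** Let $t=\|x\|<r^*$, and evaluate $g_0,\bar g,\lambda,\mu_i$ at $t$. Put $a=\omega_0(t)<1$ and $b=v_0((1+g_0)t)$. By (a1), $\|J-I\|\le a$ and $\|J^{-1}\|\le1/(1-a)$. Since $F(u)=\int_0^1F'(\theta u)u\,d\theta$, condition (a2) gives

$$\|Jx-F(x)\|\le(1-a)g_0t,\qquad \|w-F(w)\|\le g_0\|w\|\quad\text{for }\|w\|\le t.$$

By (5), $\|w_0\|\le g_0t\le t$, and so $\|D-I\|\le b$. Now (6) and (a3) yield

$$\|I-H\|\le\frac{a^2+a+2b}{(1-a)^2}\le\frac{1+a+2b}{(1-a)^2}=\frac{\bar g}{1-a}\le\lambda-1.$$

In particular $\|H\|\le\lambda$. As $\lambda g_0=\mu_1<1$, relation (7) gives

$$\|w-HF(w)\|\le(\lambda-1+\lambda g_0)\|w\|\le\lambda\|w\|\quad\text{for }\|w\|\le t. \tag{16}$$

Induction on $i$, and then on $n$, proves (15). Since $\mu_k$ is nondecreasing, $t_n\le\mu_k(t_0)^nt_0\to0$.

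Finally, let $z\in\Omega$ be a zero with $\|z\|\le R$. By (a1) and the convexity of $\Omega$,

$$\|z\|=\|z-F(z)\|\le\|z\|\int_0^1\omega_0(\theta R)\,d\theta,$$

which forces $z=0$. $\square$

**Remark 2.2.** In [12] the first correction is estimated by inserting the bound $\|w_0\|\le g_0t$ into $v$, and the later ones are treated by analogy. For $i\ge1$, however, only the weaker bound $\|w_i\|\le\mu_it$ has been established, so that argument does not carry over as written when $v$ is not constant. Estimate (16) holds on the whole ball $\|w\|\le t$ and supplies this step. Theorem 2.2 also shows that one may always take $v\equiv1$.

## 3. Examples

**Example 3.1.** Let $F(x)=x+x^2+|x|^3$ on $\mathbb{R}$, with $x^*=0$. Then $F'(x)=1+2x+3x|x|$ satisfies (9). Theorem 2.1 gives (10) for every $k$, although $F'''(0)$ does not exist and the expansions of [12] are not available.

**Example 3.2.** Let $F(u)=(u_1+u_1u_2,\,u_2)^T$, $x^*=0$ and $x_0=(s,s)^T$ with small $s>0$. By (5), $w_0=(s^2/(1+s),\,0)^T$. On the first coordinate axis $F$ is the identity, $J$ acts as multiplication by $1+s$, and the divided difference (8) acts as multiplication by $1+s/2$. Thus $2D-J-I$ vanishes on this axis, and (6) and (7) give exactly

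$$x_1=\Big(\frac{s^{2k+2}}{(1+s)^{2k+1}},\,0\Big)^T.$$

This agrees with (14), because $q=(s^2,0)^T$ and on the axis $4P^2=s^2I$ and $S=Q=0$.

Now replace (8) by the coordinatewise divided difference used for the operation count in [12, Section 3]. Its first column is $\big(F(y_1,s)-F(s,s)\big)/(y_1-s)=(1+s,0)^T$, where $y_1$ is the first coordinate of $w_0$. The same computation gives

$$x_1=\Big(\frac{s^{k+2}}{(1+s)^{k+1}},\,0\Big)^T,$$

so (10) fails. Therefore (8) cannot be replaced by an arbitrary divided difference in Theorem 2.1. This kind of loss of order was found for Ostrowski-type methods by Grau-Sánchez, Noguera and Amat [4].
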